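\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Til}{\mathrm{TILING}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ill}{\mathrm{ill}}
\newcommand{\dft}{\mathrm{def}}
\newcommand{\hG}{\widehat{G}}

\title{Soft Markov Logic Networks over One Ternary Predicate:\\ Hidden Graphs and NEXP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We call a Markov logic network over one symmetric predicate \emph{soft} if the weights of its formula statistics are at most a constant times the number of ground atoms. Maximum-likelihood learning returns such networks whenever the data have constant interiority. We show that a hidden predicate of lower arity can be eliminated from a soft model, with vanishing error in total variation, provided that a local statistic recovers it. Over a ternary predicate, this lets soft networks simulate every Markov logic network on edge-coloured graphs with weights of order $n^3$, where $n$ is the domain size. We obtain one fixed soft network for which approximating the partition function, or the probability of an atom, is NEXP-hard when the only input is $n$ in binary. Unless $\mathrm{EXP}=\mathrm{NEXP}$, a common multiplier of its weights cannot be learned in quasi-polynomial time, even at constant interiority. Limits of soft ternary networks need not exist and need not have finitely many blocks.
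\end{abstract}

\section{INTRODUCTION}

A Markov logic network (MLN) \cite{RD} describes a distribution on relational structures by a few weighted formulas. With the formulas held fixed, one would like to answer queries and to learn the weights in time polynomial in the domain size $n$. Ku\v{z}elka and Kungurtsev \cite{KK} proved that maximum-likelihood weights can be found this fast when every formula has at most two variables. Their running time also depends on the \emph{interiority} $\eta$ of the data, which is the distance of its statistics from the boundary of the relational marginal polytope. Later work covered all MLNs with a tractable partition function \cite{KW} and removed the dependence on $\eta$ for them \cite{KKW}.

One step in \cite{KK} applies to every MLN: the optimal weights have norm at most $\log|\Omega|/\eta$, where $\Omega$ is the set of possible worlds. If the data are a single symmetric relation and $\eta$ is a constant, the learned network is therefore \emph{soft}. Given all other atoms, each ground atom has a probability bounded away from $0$ and $1$, uniformly in $n$. Soft MLNs are the dense exponential random graph models \cite{CD} and their hypergraph versions. Domain-size aware MLNs \cite{Mittal} use the same order of scaling.

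The published lower bounds for lifted inference do not reach approximation in this regime. The bound in \cite{Beame} concerns exact counting. Those in \cite{Jaeger,KW} rely on worlds that satisfy a theory exactly, and a soft MLN cannot enforce a theory on its atoms. For graphs, the known results suggest that soft models are simple. They resemble mixtures of block models \cite{EG}, and many can be sampled efficiently at low temperature \cite{BNN}. Their limits have been conjectured to have finitely many blocks \cite{KRRS}; see \cite{ARW} for a result under regularity conditions. One may thus hope that constant interiority makes learning tractable for any number of variables.

We show that this hope fails as soon as the predicate is ternary, unless $\mathrm{EXP}=\mathrm{NEXP}$. The cause is a general fact about expressive power: a hidden predicate of lower arity that a local statistic recovers can be eliminated, with vanishing error in total variation (Theorem~\ref{thm:elim}). A soft ternary MLN can therefore carry a hidden graph. Its weights of order $n^3$ then act on only $n^2$ hidden atoms, which is enough to force rigid structure on them. This yields a fixed soft MLN with NEXP-hard approximate inference (Theorem~\ref{thm:inference}), lower bounds for weight learning (Theorem~\ref{thm:learning}), and limits of arbitrary complexity (Theorem~\ref{thm:limits}).

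We borrow several ideas. Recognizing parts of a structure by polynomials in degrees comes from the theory of finite forcibility \cite{LS,LSz}. Representing an integer $M$ by a density $1/M$ follows \cite{HN}, and using the domain size as the input of a computation follows \cite{Jaeger,GI}. The reduction in Theorem~\ref{thm:learning}(a) adapts those of \cite{BGS,Montanari}.

Section~\ref{sec:background} gives the background, and Section~\ref{sec:hidden} introduces hidden predicates. Section~\ref{sec:main} states the results. Sections~\ref{sec:poly}--\ref{sec:limits} prove them, and Section~\ref{sec:conclusions} concludes.

\section{BACKGROUND}\label{sec:background}

\subsection{Soft Markov Logic Networks}

The domain is $\{1,\dots,n\}$, with $n$ large. There is one predicate $R$ of arity $r$. It is symmetric, and false on tuples with a repeated entry. A possible world $\omega\in\Omega$ is thus an $r$-uniform hypergraph, given by $N=\binom nr$ bits $\omega_e$. There are no other hard constraints and no evidence.

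As in \cite{KK}, the statistic $Q_\omega(\alpha)$ of a quantifier-free, constant-free formula $\alpha$ is the fraction of its injective groundings that hold in $\omega$. We write $\omega[\mathbf v]$ for the labelled substructure induced on a tuple $\mathbf v$.

\begin{definition}[Feature]
A \emph{feature} of width $K$ and bound $B$ is a function $H(\omega)=\avg_{\mathbf v}h(\omega[\mathbf v])$. Here $\mathbf v$ ranges over $K$-tuples of distinct elements, and the \emph{kernel} $h$ is real-valued with $|h|\le B$. The feature is \emph{fixed} if $h$ does not depend on $n$. A feature \emph{rooted} at a tuple is defined likewise, with the first entries of $\mathbf v$ held equal to that tuple.
\end{definition}

Features are exactly the linear combinations of formula statistics. The \emph{soft MLN} given by a feature $H$ of constant width and bound is
\[
p_H(\omega)=\frac{e^{NH(\omega)}}{Z(H)},\qquad Z(H)=\sum_{\omega\in\Omega}e^{NH(\omega)} .
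\]
Flipping one atom changes $NH$ by at most $2B\binom Kr$, whatever $n$ is. We put $\Ent(p)=-p\log p-(1-p)\log(1-p)$, with natural logarithms.

\subsection{Relational Marginal Problems}

For a list $\Phi$ of formulas, the relational marginal polytope is the convex hull of the vectors $Q_\omega(\Phi)$. A point $\theta$ is in its \emph{$\eta$-interior} if the polytope contains all points of its affine hull within distance $\eta$ of $\theta$. The relational marginal problem asks for an MLN over $\Phi$ with expected statistics $\theta$. Its weights maximize
\[
L(\lambda)=\langle\lambda,\theta\rangle-\log\sum_{\omega}e^{\langle\lambda,Q_\omega(\Phi)\rangle},
\]
which is the log-likelihood when $\theta$ comes from a training example. By \cite{KK}, an $\eta$-interior point has an optimal weight vector with $\|\lambda\|\le\log|\Omega|/\eta=N\log2/\eta$. So the solution is soft when $\eta$ is constant.

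\subsection{Tilings and Graph Limits}\label{sec:known}

We use three published results.

\paragraph{Tiling \cite[Theorem 2.2]{GI}.} There are a finite set of tiles, horizontal and vertical compatibility relations, and a corner tile with the following property. Let $\Til$ be the set of $m$ for which the $m\times m$ grid has a compatible tiling with the corner tile in all four corners. Then $\Til$ is NEXP-complete when $m$ is written in binary.

\paragraph{Undecidability \cite{HN}.} Let $t(F,W)$ be the density of a graph $F$ in a graphon $W$. Given graphs $F_j$ and integers $c_j$, it is undecidable whether $\sum_jc_jt(F_j,W)\ge0$ for all $W$.

\paragraph{Finite forcibility \cite{CKM}.} A graphon is \emph{finitely forcible} if finitely many of its densities determine all the others. Every graphon is, after rescaling, the restriction of a finitely forcible graphon to a set of positive measure.

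\section{HIDDEN PREDICATES}\label{sec:hidden}

Let $1\le s<r$. A \emph{hidden predicate} is a colouring $G$ of the $s$-subsets of the domain with $q$ colours. Features of colourings are defined in the same way as features of worlds.

\begin{definition}[Hidden model]
An \emph{emission rule} assigns to each $r$-set $e$ a probability $\pi(G|_e)\in(0,1)$ that depends only on the isomorphism type of $G$ restricted to $e$. Let $P_G$ be the law of a world whose atoms are independent with these probabilities. A feature $f$ of colourings defines the prior
\[
\nu_f(G)=\frac{e^{Nf(G)}}{Z_f},\qquad Z_f=\sum_Ge^{Nf(G)} .
\]
The \emph{hidden model} is the joint law $\nu_f(G)P_G(\omega)$.
\end{definition}

The prior uses the factor $N=\binom nr$, although $G$ has only $\binom ns$ entries. In general it is not soft.

\begin{definition}[Decoder]
A \emph{decoder} consists of distinct real \emph{levels} $g_c$, one for each colour $c$, and a fixed feature $d_S(\omega)$ rooted at an $s$-set $S$. Its kernel is symmetric in the root. The colouring $\hG=\hG(\omega)$ gives each $S$ the colour whose level is nearest to $d_S(\omega)$, with ties broken in a fixed way. The \emph{decoding error} $\rho_n$ is the probability, in the hidden model, that $|d_S(\omega)-g_{G(S)}|>n^{-1/3}$ for some $S$.
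\end{definition}

\begin{example}[Block models]\label{ex:sbm}
Take $r=2$ and $s=1$. Consider a stochastic block model with independent labels, block probabilities $\tau_c>0$ and edge probabilities $\pi_{cc'}\in(0,1)$. It is the hidden model with $f(G)=\frac2{n-1}\avg_v\log\tau_{G(v)}$. Suppose the numbers $g_c=\sum_{c'}\tau_{c'}\pi_{cc'}$ are distinct. Then the normalized degree is a decoder, and Hoeffding's inequality gives $\rho_n\le\exp(-\Omega(n^{1/3}))$.
\end{example}

\begin{example}[A graph inside a ternary relation]\label{ex:ternary}
Take $r=3$, $s=2$ and any distinct levels in $(0,1/3)$. Write $g_{uv}$ for the level of the colour of $\{u,v\}$. Let the atom $\{u,v,w\}$ have probability $g_{uv}+g_{vw}+g_{uw}$, and put
\[
d_{\{u,v\}}(\omega)=\avg_{x,y,z}\Big(\omega_{uvx}-\tfrac12\omega_{uxy}-\tfrac12\omega_{vxy}+\tfrac13\omega_{xyz}\Big).
\]
Under $P_G$, the expression in parentheses has mean
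\[
g_{uv}+\tfrac12(g_{ux}-g_{uy})+\tfrac12(g_{vx}-g_{vy})+\tfrac13(g_{xz}+g_{yz}-2g_{xy}).
\]
Averaging over $x,y,z$ leaves exactly $g_{uv}$. Moreover, $d_{\{u,v\}}$ is a linear form in independent bits, and its squared coefficients sum to $O(1/n)$. Hoeffding's inequality and a union bound give $\rho_n\le\exp(-\Omega(n^{1/3}))$. This holds given any $G$, and hence \emph{for every prior}.
\end{example}

\section{MAIN RESULTS}\label{sec:main}

Our first theorem says that a decodable hidden predicate can be traded for additional logical variables.

\begin{theorem}\label{thm:elim}
Fix $1\le s<r\le k$, an emission rule with $q$ colours, a decoder, and constants $A,D>0$. There are constants $K$ and $B$ such that every feature $f$ of colourings with width $k$ and bound $A$ has a feature $H_f$ of worlds, with width $K$ and bound $B$, that satisfies the following.
\begin{enumerate}
\item[(a)] $Z(H_f)=\big(1+O(\rho_n+n^{-D})\big)Z_f$.
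\item[(b)] If $\omega\sim p_{H_f}$, the law of $(\hG(\omega),\omega)$ is within total variation distance $\rho_n+O(n^{-D})$ of the hidden model.
\end{enumerate}
The kernel of $H_f$ is an affine function of the kernel of $f$, and this function does not depend on $n$. The width $K$ depends only on $k,q,D$ and the width of the decoder.
\end{theorem}

With Example~\ref{ex:sbm}, this gives a counterpart to \cite{EG} in the opposite direction.

\begin{corollary}
For all $q$ and $D$ there is one finite list of formulas over a symmetric binary predicate with the following property. Every fixed $q$-block model as in Example~\ref{ex:sbm}, with distinct expected degrees, is within total variation distance $O(n^{-D})$ of a soft MLN over that list.
\end{corollary}

With Example~\ref{ex:ternary}, Theorem~\ref{thm:elim} places every model $\exp(\binom n3f(G))$ of edge-coloured graphs inside a soft ternary MLN. The remaining results follow from this, and from now on they concern $r=3$. \emph{Quasi-polynomial} means $\exp((\log n)^{O(1)})$. Algorithms are deterministic, except for samplers.

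\begin{theorem}\label{thm:inference}
For every $\gamma>0$ there is a fixed feature $H$ for which the following tasks are NEXP-hard, given only $n$ in binary:
\begin{enumerate}
\item[(a)] approximating $\log Z(H)$ within $n^{2-\gamma}$;
\item[(b)] approximating the probability of the atom $R(1,2,3)$ under $p_H$ within $0.4$.
\end{enumerate}
So neither takes time quasi-polynomial in $n$, unless $\mathrm{EXP}=\mathrm{NEXP}$. A quasi-polynomial sampler for $p_H$ with total variation error $1/4$ would imply $\mathrm{NEXP}\subseteq\mathrm{BPEXP}$. Unconditionally, the probability in (b) has no limit as $n\to\infty$.
\end{theorem}

The next theorem shows that the guarantees of \cite{KK} do not extend to soft ternary MLNs. Part (a) concerns the marginal problem with a free weight for each formula. Part (b) ties the weights together, and in return it holds at constant interiority and for a whole interval of data.

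\begin{theorem}\label{thm:learning}
Assume $\mathrm{EXP}\ne\mathrm{NEXP}$.
\begin{enumerate}
\item[(a)] There are a list $\Phi$ of conjunctions of atoms and a constant $B'$ with the following property. No algorithm that runs in time polynomial in $n$, $1/\eta$, $1/\varepsilon$ and the length of $\theta$ finds an MLN over $\Phi$ whose expected statistics are within $\varepsilon$ of a given $\eta$-interior point $\theta$. This holds even under the promise that the exact solution has $\|\lambda\|\le B'N$.
\item[(b)] Let $H$ be the feature from Theorem~\ref{thm:inference}, and consider the one-parameter family $p_{\lambda H}$, $\lambda\in\mathbb R$. For large $n$, the interval $I=[-0.29,-0.23]$ lies in the $0.03$-interior of the convex hull of the values of $H$. No quasi-polynomial algorithm takes a training example $\widehat\omega$ with $H(\widehat\omega)\in I$ and returns a $\lambda$ whose log-likelihood is within $n^{2-\gamma}$ of the optimum.
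\end{enumerate}
\end{theorem}

The training example in (b) need not be chosen adversarially. At the relevant domain sizes, a good weight for \emph{any} example with $H(\widehat\omega)\in I$ decides the tiling problem.

Finally, we turn to limits. Let $\E_p$ denote expectation when the atoms are independent with a common probability $p$. A fixed $H$ is \emph{replica symmetric} if $N^{-1}\log Z(H)$ tends to $\max_p\big(\E_pH+\Ent(p)\big)$, the lower bound that these simplest distributions provide.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item[(a)] For every finitely forcible graphon $W$ there is a fixed feature $H$ such that, for $\omega\sim p_H$, the graph $\hG(\omega)$ decoded as in Example~\ref{ex:ternary} converges to $W$ in probability.
\item[(b)] It is undecidable whether a given fixed feature is replica symmetric. Here kernel values are given as rational combinations of $1$ and logarithms of rationals.
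\end{enumerate}
\end{theorem}

By \cite{CKM}, the limit in (a) can contain any prescribed graphon. A limit with finitely many types of elements would make $W$ a step function. So the analogue of the finite-block conjecture for soft ternary MLNs is false.

\begin{remark}
Our features have large constant width, and their coefficients are chosen exactly. We make no claim about perturbed coefficients, about few variables, or about hardness for a binary predicate.
\end{remark}

\paragraph{Outline of the Proof:} We would like $NH_f(\omega)$ to be the unnormalized log-probability of $(\hG(\omega),\omega)$ in the hidden model. Rounding is not a feature, so we replace it by polynomials that are very flat at the levels. A penalty that is equally flat pays for the error. Section~\ref{sec:poly} turns polynomials into features, and Section~\ref{sec:elim} proves Theorem~\ref{thm:elim}. Section~\ref{sec:hard} builds a fixed prior that senses $n$ and tries to tile a grid of a matching size. Sections~\ref{sec:hardproofs} and~\ref{sec:limits} deduce the other theorems.

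\section{POLYNOMIALS IN FEATURES}\label{sec:poly}

A product of features is not exactly a feature, because groundings are injective. The usual error bound $O(1/n)$ is too weak for us, since it gets multiplied by $N$. The next lemma shows that the error is much smaller where the polynomial is flat. It applies to worlds and to colourings.

\begin{lemma}\label{lem:poly}
Let $\mathbf v$ be a $k$-tuple of distinct elements. Let $y=(y_1,\dots,y_j)$ be fixed features, each rooted at a possibly empty subtuple of $\mathbf v$. For every polynomial $P$ there is a fixed feature $\widetilde P$, rooted at $\mathbf v$, such that
\[
|\widetilde P-P(y)|\le C\sum_{\sigma\ne0}n^{-|\sigma|/2}\,|\partial^\sigma P(y)| .
\]
Here $\sigma$ ranges over multi-indices, and $C$ depends only on $k$, the degree of $P$ and the kernels of the $y_i$.
\end{lemma}

\begin{proof}
For each $i$, take $\deg P$ blocks of new variables, each large enough to fill the non-root arguments of the kernel of $y_i$. Give all new variables uniformly random distinct values outside $\mathbf v$. Let $Y_{i,u}$ be the value of the kernel of $y_i$ on its $u$-th block. Define $\widetilde P$ linearly, by sending the monomial $y^\tau$ to $\E\prod_i\prod_{u\le\tau_i}Y_{i,u}$. This is a fixed rooted feature.

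Write $Y_{i,u}=y_i+(Y_{i,u}-y_i)$ and expand. The blocks that belong to the same $i$ are exchangeable, so
\[
\widetilde P=\sum_\sigma\frac{\partial^\sigma P(y)}{\sigma!}\,\mu_\sigma,
\qquad
\mu_\sigma=\E\prod_i\prod_{u\le\sigma_i}(Y_{i,u}-y_i).
\]
It remains to show that $\mu_\sigma=O(n^{-|\sigma|/2})$.

Draw the $|\sigma|$ blocks independently instead, each as in the definition of its $y_i$. The factors are now independent and have mean zero. A \emph{collision} is an equality between two variables in different blocks, or between a variable and an entry of $\mathbf v$. The original law is the new one conditioned on having no collision, an event of probability $1-O(1/n)$. Expand the indicator of this event by inclusion and exclusion. This gives a bounded number of terms, one for each set of collisions.

If some block takes no part in the collisions of a term, that term has expectation zero. Otherwise at least $|\sigma|$ variables take part. Group them into the connected components formed by the collisions. A component with $x$ variables contributes a factor $O(n^{-x})$ to the probability if it is tied to $\mathbf v$. If it is not, then $x\ge2$ and it contributes $O(n^{-(x-1)})$. Both are $O(n^{-x/2})$, so the term is $O(n^{-|\sigma|/2})$.
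\end{proof}

We will combine the lemma with a consequence of Young's inequality. For integers $b,j\ge1$ and every $\epsilon>0$, there is a constant $C_\epsilon$ with
\begin{equation}\label{eq:young}
n^{-j/2}\,\delta^{\max(b-j,0)}\le\epsilon\,\delta^b+C_\epsilon\,n^{-b/2}\qquad\text{for all }\delta\ge0 .
\end{equation}

\section{PROOF OF THEOREM \ref{thm:elim}}\label{sec:elim}

Since $k\ge r$, there is a bounded kernel $\psi$ of width $k$, affine in the kernel of $f$, such that
\begin{equation}\label{eq:psi}
N^{-1}\log P_G(\omega)+f(G)=\avg_{\mathbf v}\psi(\omega[\mathbf v],G[\mathbf v]).
\end{equation}
Fix an even integer $b\ge3(k+D)$ and put $w(x)=\prod_c(x-g_c)^b$. By the Chinese remainder theorem there are polynomials $\chi_c$ of degree below $qb$ with
\[
\chi_c(x)\equiv\mathbf 1[c=c']\pmod{(x-g_{c'})^b}\qquad\text{for all colours }c' .
\]
Let $\Gamma$ be a colouring of the $s$-subsets of a $k$-tuple $\mathbf v$. Put $P_\Gamma=\prod_{S\subseteq\mathbf v}\chi_{\Gamma(S)}(d_S)$, where $S$ ranges over $s$-subsets. Put also $w_S=w(d_S)$. These are polynomials in rooted features, so Lemma~\ref{lem:poly} applies to them. For a constant $\Lambda$, define
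\[
H_f(\omega)=\avg_{\mathbf v}\sum_\Gamma\psi(\omega[\mathbf v],\Gamma)\,\widetilde P_\Gamma\;-\;\Lambda\avg_S\widetilde w_S .
\]
This is a feature, and its width and its dependence on $f$ are as claimed. Define the \emph{loss} $E(\omega)$ by
\begin{equation}\label{eq:loss}
NH_f(\omega)=\log P_{\hG}(\omega)+Nf(\hG)-E(\omega).
\end{equation}
Let $\delta_S$ be the distance from $d_S(\omega)$ to the nearest level. Call $\omega$ \emph{clean} if $\delta_S\le n^{-1/3}$ for all $S$.

\begin{lemma}\label{lem:loss}
If $\Lambda$ is a large enough constant, the same for all $f$ with bound $A$, then $E(\omega)\ge-O(n^{-D})$ for every world. For every clean world, $|E(\omega)|=O(n^{-D})$.
\end{lemma}

\begin{proof}
The values $d_S$ lie in a bounded interval. So there are constants $c_0,C>0$ with
\[
c_0\delta_S^b\le w_S\le C\delta_S^b,\qquad\big|\chi_c(d_S)-\mathbf 1[\hG(S)=c]\big|\le C\delta_S^b .
\]
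For $j\ge1$, the $j$-th derivatives of $w$ and $\chi_c$ at $d_S$ are $O(\delta_S^{\max(b-j,0)})$. Every derivative $\partial^\sigma P_\Gamma$ with $\sigma\ne0$ has such a factor with $j=\sigma_S\ge1$, and its other factors are bounded. Lemma~\ref{lem:poly} and \eqref{eq:young} now give
\begin{gather*}
\big|\widetilde P_\Gamma-\mathbf 1[\hG[\mathbf v]=\Gamma]\big|\le C'\sum_{S\subseteq\mathbf v}\big(\delta_S^b+n^{-b/2}\big),\\
\tfrac12c_0\delta_S^b-C'n^{-b/2}\le\widetilde w_S\le C'\big(\delta_S^b+n^{-b/2}\big).
\end{gather*}
Let $\bar\delta=\avg_S\delta_S^b$. By \eqref{eq:psi}, the first term of $H_f$ differs from $N^{-1}\log P_{\hG}(\omega)+f(\hG)$ by at most $C''(\bar\delta+n^{-b/2})$. The constant $C''$ does not depend on $\Lambda$. Taking $\Lambda\ge2C''/c_0$, we obtain
\[
-O(n^{-b/2})\le E(\omega)/N\le O(\bar\delta+n^{-b/2}).
\]
A clean world has $\bar\delta\le n^{-b/3}$, and $Nn^{-b/3}\le n^{-D}$.
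\end{proof}

By \eqref{eq:loss},
\begin{equation}\label{eq:density}
p_{H_f}(\omega)=\frac{Z_f}{Z(H_f)}\;e^{-E(\omega)}\;\nu_f(\hG)P_{\hG}(\omega).
\end{equation}
The sum of $\nu_f(\hG)P_{\hG}(\omega)$ over all worlds is at most $1$. For large $n$, a pair $(G,\omega)$ has no decoding error exactly when $\omega$ is clean and $G=\hG(\omega)$. So the sum over clean worlds is $1-\rho_n$. Summing \eqref{eq:density} and using Lemma~\ref{lem:loss} gives
\[
(1-\rho_n)\,e^{-O(n^{-D})}\le Z(H_f)/Z_f\le e^{O(n^{-D})},
\]
which proves (a). By \eqref{eq:density} again, the hidden model is pointwise at least $(1-\rho_n)e^{-O(n^{-D})}$ times the law of $(\hG(\omega),\omega)$. This proves (b). \qed

\section{A HARD HIDDEN GRAPH}\label{sec:hard}

In this section $G$ colours pairs and $N=\binom n3$. Asymptotic notation refers to $m\to\infty$. We put $i=1$ if $m\in\Til$, and $i=0$ otherwise.

\begin{proposition}\label{prop:hard}
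Let $\gamma>0$. There are a colour set with two distinguished colours $o_0,o_1$, and a fixed feature $f$ with a rational kernel that vanishes on the two constant colourings $o_0$ and $o_1$. There are also an integer $n=m^{O(1)}$ and rationals $V_0$ and $\kappa$, all computable in time polynomial in $\log m$, with $\kappa=o(1)$ and $n^{2-\gamma}=o(N\kappa)$. For large $m$ they satisfy the following.
\begin{enumerate}
\item[(1)] If $i=1$ then $\log Z_f\ge N(V_0+\kappa/3)$. If $i=0$ then $\log Z_f\le N(V_0+\kappa/6)$.
\item[(2)] With $\nu_f$-probability at least $1-e^{-N\kappa/3}$, all but an $O(1/m)$ fraction of the pairs have colour $o_i$.
\end{enumerate}
\end{proposition}

\subsection{Perfect Colourings}

A \emph{board} of size $m$ is a structure on $m$ elements with a linear order $<$, its cyclic successor relation $\Next$, and one tile on each ordered pair. For $m\ge2$, boards are characterized by the requirement that every element has a $\Next$-successor, together with the following universal axioms in at most three variables:
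\begin{itemize}
\item $<$ is a strict linear order, each ordered pair has exactly one tile, and $\Next$ is irreflexive.
\item If $\Next(x,y)$ and $x<y$, then no $z$ has $x<z<y$.
\item If $\Next(x,y)$ and $y<x$, then no $z$ has $z<y$ or $x<z$.
\end{itemize}
A board is \emph{solved} if it satisfies two more such axioms:
\begin{itemize}
\item If $\Next(x,y)$ and $x<y$, then the tiles on $(x,z),(y,z)$ are horizontally compatible, and those on $(z,x),(z,y)$ are vertically compatible.
\item If $\Next(x,y)$ and $y<x$, then all four pairs in $\{x,y\}^2$ carry the corner tile.
\end{itemize}
A solved board of size $m$ exists exactly when $m\in\Til$.

The \emph{code} of such a structure is an edge-coloured complete graph with a left and a right copy of each element. Edges between left copies have the colour \emph{left}, and edges between right copies have the colour \emph{right}. The edge from the left copy of $x$ to the right copy of $y$ is \emph{mixed}. Its colour records the tile on $(x,y)$ and which of $x=y$, $x<y$ and $\Next(x,y)$ hold.

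A \emph{perfect colouring} of order $m$ splits the domain into $2m$ \emph{groups}. Each group consists of $2m$ \emph{classes}, and all classes have the same size. Pairs inside a class have the colour \emph{twin}, and pairs in different groups have the colour \emph{apart}. The classes of a group are joined according to the code of a board of size $m$. Every pair also carries a \emph{flag} bit, which is the same on all pairs. The flag may be $1$ only if the board is solved.

Our colour set consists of all the colours above, each combined with a flag. The colour $o_j$ is \emph{apart} with flag $j$. A coloured $6$-set is \emph{legal} if it occurs in a perfect colouring of some order on some domain. Being NEXP-complete, $\Til$ is infinite. So the constant colourings $o_0$ and $o_1$ have only legal $6$-sets.

\subsection{The Feature}

Let $G$ be any colouring. For an element $x$, let $u_x$ be the fraction of the other elements that are not apart from $x$. Let $u_x^1,u_x^2,u_x^3$ be the fractions joined to $x$ by \emph{twin}, by a mixed colour with equality, and by a mixed colour with $\Next$. Let $t=\avg_xu_x$. Let $\phi$ be the fraction of pairs with flag $1$, and $\ill$ the fraction of illegal $6$-sets. Fix an integer $a\ge201$ with $5/(a-1)<\gamma$, and put
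\[
J_x=(u_x-t)^4+\sum_{j=1}^3(u_x^j-t^2)^4,\qquad \Pi=\tfrac12\phi\,t^{a+4}-t^a .
\]
Let $I_{xy}$ indicate that $x$ and $y$ are not apart. Averaging over distinct elements, put $\Sigma=\avg(I_{xy}I_{zw}-I_{xy}I_{xz})$. With Lemma~\ref{lem:poly}, we define
\[
f=\Sigma+\widetilde\Pi-\ill-\avg_x\widetilde J_x .
\]
Every term vanishes on the constant colourings $o_0$ and $o_1$.

The term $\Sigma$ is the one that senses the domain size. Let $v$ be the variance of $u_x$ over $x$. Counting ordered pairs of edges gives
\[
\avg I_{xy}I_{xz}=t^2+\frac{(n-1)v-t(1-t)}{n-2},\qquad
\avg I_{xy}I_{zw}=t^2+\frac{t(1-t)-2(n-1)v}{\binom{n-2}2}.
\]
Hence $\Sigma\le t(1-t)/n+O(n^{-2})$, with equality up to $O(n^{-2})$ when $v=0$.

By Lemma~\ref{lem:poly} and \eqref{eq:young}, we have $\frac12J_x-O(n^{-2})\le\widetilde J_x\le O(J_x+n^{-2})$. Lemma~\ref{lem:poly} also gives $\widetilde\Pi=\Pi+O(n^{-1/2}t^{a-1}+n^{-a/2})$. Define
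\[
V(t)=\frac{t(1-t)}n-t^a,\qquad \dft=\ill+\tfrac12\avg_xJ_x .
\]
Then every colouring satisfies
\begin{equation}\label{eq:fbound}
f\le V(t)+\tfrac12\phi\,t^{a+4}-\dft+O\big(n^{-1/2}t^{a-1}+n^{-2}\big).
\end{equation}
A perfect colouring has $v=0$, $\ill=0$ and $J_x=O(n^{-4})$. So it attains \eqref{eq:fbound} up to the error term.

We now choose the domain size. Put $t_0=1/(2m)$, and let $n$ be a multiple of $(2m)^2$ nearest to $(1-2t_0)/(at_0^{a-1})$. Put $V_0=V(t_0)$ and $\kappa=t_0^{a+4}$. Then
\[
t_0^{a-1}\sim\frac1{an},\qquad \frac1n=O(t_0^{200}),\qquad V_0=\Theta\Big(\frac{t_0}n\Big),\qquad \kappa=\Theta\Big(\frac{t_0^5}n\Big).
\]
In particular $N\kappa=\Theta(n^{2-5/(a-1)})$. By the choice of $n$, we have $V'(t_0)=O(t_0^{-2}n^{-2})=o(\kappa)$. Also $V''\le-2/n$. For $t\le4t_0$, the error term in \eqref{eq:fbound} is $O(n^{-3/2})=o(\kappa)$. Therefore
\begin{equation}\label{eq:fnear}
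f\le V_0-\frac{(t-t_0)^2}n+\tfrac12\phi\,t^{a+4}+o(\kappa)\qquad\text{whenever }t\le4t_0 .
\end{equation}
A perfect colouring of order $m$ has $t=t_0+O(1/n)$. If its flag is $j$, it has
\begin{equation}\label{eq:fperfect}
f=V_0+j\kappa/2+o(\kappa).
\end{equation}

\subsection{Nearly Perfect Colourings}

By \eqref{eq:fbound} and \eqref{eq:young}, every colouring has $f\le O(1/n)-\dft$. There are $q^{\binom n2}$ colourings. So there is a constant $C_1$ such that those with $\dft>C_1/n$ contribute at most $1$ to $Z_f$. Call the other colourings \emph{tidy}.

Two random disjoint pairs have different flags with probability at least $2\phi(1-\phi)-O(1/n)$. When they do, every $6$-set that contains them is illegal. So a tidy colouring has $\min(\phi,1-\phi)=O(1/n)$, and its flags can be chosen in only $e^{O(n\log n)}$ ways.

\begin{lemma}\label{lem:tidy}
Let $m$ be large.
\begin{enumerate}
\item[(a)] At most $\exp(n^2t_0^6)$ tidy colourings have $t\ge t_0^2$.
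\item[(b)] If a tidy colouring has $t_0^2\le t\le4t_0$ and $\phi>1/2$, then $|t-1/(2m')|\le t_0^3$ for some $m'\in\Til$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be tidy with $t\ge t_0^2$. Put $\xi=t_0^{10}$, and call $x$ \emph{regular} if $J_x\le\xi^4$. By Markov's inequality, all but an $O(t_0^{160})$ fraction of the elements are regular. Let $U$ be a uniformly random set of $\ell=t_0^{-30}$ elements. A random set of size at most $\ell+2$ contains an illegal $6$-set with probability $O(\ell^6/n)=O(t_0^{20})$.

Consider a set of at least six elements with no illegal $6$-subset. Every universal statement about at most six points that holds in all perfect colourings holds in this set. In particular, the set splits into groups and classes, and the colour between two different classes depends only on those classes.

(a) A regular $x$ has $u_x^1\ge t_0^4/2$. So it has a twin in $U$, except with probability $\exp(-\Omega(\ell t_0^4))$. Map each $x$ to a twin $c(x)\in U$ if it has one, and to any element of $U$ otherwise. Ignoring flags, predict for $xy$ the colour of $c(x)c(y)$, or \emph{twin} if $c(x)=c(y)$.

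The prediction is correct if $x,y\notin U$, both have twins in $U$, and $U\cup\{x,y\}$ has no illegal $6$-subset. Hence for some $U$ it is wrong on only an $O(t_0^{20})$ fraction of the pairs. The colouring $G$ is determined by $U$, the map $c$, the colours inside $U$, the flags, and the corrections. The logarithm of the number of such descriptions is $O(n\log n+n^2t_0^{20}\log(1/t_0))$, which is below $n^2t_0^6$.

(b) With probability $1-o(1)$, the set $U$ has all of the following properties:
\begin{itemize}
\item its elements are regular, its $6$-subsets are legal, and its pairs have flag $1$;
\item for each $x\in U$, the four fractions $u_x,u_x^1,u_x^2,u_x^3$ change by at most $\xi$ when measured inside $U$.
\end{itemize}
The second property follows from Hoeffding's inequality for sampling without replacement, since $\ell\xi^2=t_0^{-10}$. Fix such a $U$.

Each group occupies a fraction $t\pm3\xi$ of $U$, and each class a fraction $t^2\pm3\xi$. Fix a group, and let $M$ be its number of classes. Since $\xi/t^2\le t_0^6$, we get $M=t^{-1}(1+O(t_0^6))$. So $|t-1/M|\le t_0^3$ and $M\ge6$. The equality-neighbours of a class form a union of classes that occupies a fraction $t^2\pm3\xi$. They therefore form exactly one class. The same holds for the $\Next$-neighbours.

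Take one point from each class of the group. Every triangle has zero or two mixed edges, so the mixed edges are the edges of a cut. The equality edges are a perfect matching across this cut. So both sides have $m'=M/2\ge3$ points.

Any three matched pairs form a legal $6$-set with flag $1$. They are therefore the code of a three-element substructure of a solved board. It follows that one side is coloured \emph{left} and the other \emph{right}. The $M$ points thus code a structure on $m'$ elements that satisfies all five axioms. Every left point lies on a $\Next$ edge, so every element has a successor. The structure is a solved board, and $m'\in\Til$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
The \emph{weight} of a set of colourings is its contribution to $Z_f$. We first discard three sets.
\begin{itemize}
\item The colourings that are not tidy have weight at most $1$.
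\item There are $\exp(O(n^2t_0^2\log(1/t_0)))$ tidy colourings with $t<t_0^2$, since few of their pairs are not apart. By \eqref{eq:fbound}, each has $f\le O(t_0^2/n)$.
\item If $t>4t_0$, then $t^{a-1}\ge8/n$, and \eqref{eq:fbound} gives $f\le t/n-t^a/2+o(t^a)\le0$. By Lemma~\ref{lem:tidy}(a), the tidy colourings of this kind have weight at most $\exp(n^2t_0^6)$.
\end{itemize}
The three sets have total weight at most $\exp(o(n^2t_0))$. As $NV_0=\Theta(n^2t_0)$, this is at most $\exp(N(V_0-\kappa))$.

Split the remaining colourings into $\mathcal G_0$, where $\phi=O(1/n)$, and $\mathcal G_1$, where $\phi=1-O(1/n)$. In a colouring from $\mathcal G_j$, all but an $O(t_0)$ fraction of the pairs have colour $o_j$. By Lemma~\ref{lem:tidy}(a), each of the two sets has at most $\exp(o(N\kappa))$ members.

A perfect colouring of order $m$ with flag $0$ always exists. By \eqref{eq:fnear} and \eqref{eq:fperfect}, the weight of $\mathcal G_0$ is therefore $\exp(N(V_0+o(\kappa)))$.

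If $m\in\Til$, there is also a perfect colouring of order $m$ with flag $1$. Then $\mathcal G_1$ has weight at least $\exp(N(V_0+\kappa/2-o(\kappa)))$.

If $m\notin\Til$, apply Lemma~\ref{lem:tidy}(b) to a member of $\mathcal G_1$. It gives $m'\ne m$, so $|t-t_0|\ge t_0^2$. By \eqref{eq:fnear}, $f\le V_0-t_0^4/n+O(\kappa)$. Since $\kappa=o(t_0^4/n)$, the weight of $\mathcal G_1$ is at most $\exp(N(V_0-\kappa))$.

Both claims follow by comparing these weights.
\end{proof}

\section{PROOFS OF THEOREMS \ref{thm:inference} AND \ref{thm:learning}}\label{sec:hardproofs}

Take $f$ from Proposition~\ref{prop:hard}, and put $\pi_0=0.1$ and $\pi_1=0.95$. In Example~\ref{ex:ternary}, choose distinct rational levels with $g_{o_j}=\pi_j/3$. Let $H=H_f$ be given by Theorem~\ref{thm:elim}, with $D=1$ and an integer $\Lambda$. The feature $H$ is fixed, and its kernel values are rational combinations of $1$ and logarithms of rationals. Unless stated otherwise, $n$ is the domain size that belongs to $m$. The finitely many small $m$ are handled by a table.

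\begin{proof}[Proof of Theorem~\ref{thm:inference}]
By Theorem~\ref{thm:elim}(a), $\log Z(H)=\log Z_f+o(1)$. Since $n^{2-\gamma}=o(N\kappa)$, comparing an approximation with $N(V_0+\kappa/4)$ reveals $i$.

By Theorem~\ref{thm:elim}(b) and Proposition~\ref{prop:hard}(2), the fraction of true atoms under $p_H$ is $\pi_i+o(1)$ with probability $1-o(1)$. An approximate sample thus reveals $i$ with probability at least $3/4-o(1)$. By symmetry, $R(1,2,3)$ has probability $\pi_i+o(1)$. As $\pi_1-\pi_0>0.8$, an approximation within $0.4$ reveals $i$ too. Finally, $\Til$ and its complement are both infinite, so this probability does not converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}(a)]
Let $K$ be the width of $H$. Let $\Phi$ contain one conjunction for each isomorphism type of nonempty $3$-uniform hypergraph $F$ with at most $K$ vertices and no isolated vertex. Expanding the kernel of $H$ as a multilinear polynomial gives $H=\langle\beta^0,Q(\Phi)\rangle+\text{const}$, where $\beta^0$ does not depend on $n$. Let $\theta(\beta)$ be the vector of expected statistics under the weights $N\beta$. The statistics are affinely independent, so this map is injective. Its Jacobian is $N$ times their covariance matrix.

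We claim that, for some integer constant $c\ge1$, the Jacobian has its eigenvalues in $[n^{-c},n^c]$ throughout the ball $\|\beta-\beta^0\|\le\|\beta^0\|+2$. The upper bound is clear. For the lower bound, take a unit vector $z$. Choose $F$ to maximize $|z_F|\,n^{(K+1)e(F)}$, where $e(F)$ is the number of edges of $F$. Then $|z_F|\ge n^{-O(1)}$, and $|z_{F'}|\le n^{-K-1}|z_F|$ whenever $e(F')>e(F)$.

Fix one copy of $F$ in the domain, and condition on all other atoms. Then $\langle z,Q(\Phi)\rangle$ becomes a multilinear polynomial in $e(F)$ bits. Only $F$ and hypergraphs with more edges contribute to the product of all these bits. Each statistic has nonnegative coefficients that sum to $1$. So this product has a coefficient of absolute value at least $|z_F|(n^{-K}-|\Phi|n^{-K-1})$. By softness, every assignment of the bits has conditional probability $\Omega(1)$. The conditional variance, and hence the variance, is at least $n^{-O(1)}$. This proves the claim.

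Suppose now that $\|\beta-\beta^0\|\le\|\beta^0\|+1$. By the claim, the image of the unit ball around $\beta$ contains the ball of radius $n^{-c}$ around $\theta(\beta)$. So $\theta(\beta)$ has interiority at least $n^{-c}$. It also satisfies the promise with $B'=2\|\beta^0\|+1$. Run the assumed algorithm on $\theta(\beta)$ with $\varepsilon=n^{-5c}$. It returns weights $N\widehat\beta$ with $\|\widehat\beta-\beta\|\le n^{-4c}$.

Start at $\theta(0)$, whose coordinates are $2^{-e(F)}$, and repeat the step $\theta\leftarrow\theta+n^{-2c}(\beta^0-\widehat\beta)$. The step is shorter than $n^{-c}$. So the new point is $\theta(\beta')$, where $\beta'=\beta+n^{-2c}T(\beta^0-\widehat\beta)$ and $T$ is an average of inverse Jacobians. The matrix $T$ is symmetric, with eigenvalues in $[n^{-c},n^c]$. Hence
\[
\|\beta'-\beta^0\|\le(1-n^{-3c})\|\beta-\beta^0\|+2n^{-5c},
\]
where the factor $2$ allows for rounding $\beta^0$ and $\widehat\beta$ to $O(\log n)$ bits. The assumption on $\beta$ is preserved. After $n^{3c+1}$ steps we have $\|\beta-\beta^0\|\le3n^{-2c}$, and so $\|\theta-\theta(\beta^0)\|\le3n^{-c}$. One coordinate of $\theta(\beta^0)$ is the probability of $R(1,2,3)$ under $p_H$. Theorem~\ref{thm:inference}(b) now gives $\mathrm{EXP}=\mathrm{NEXP}$.
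\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}(b)]
Put $h_j=-\Ent(\pi_j)$, so that $h_0=-0.325\ldots$ and $h_1=-0.198\ldots$. If $G$ is the constant colouring $o_j$, then $P_G$ makes all atoms independent with probability $\pi_j$, and $f(G)=0$. By Lemma~\ref{lem:loss} and Example~\ref{ex:ternary}, $\E_{\pi_j}H=h_j+o(1)$ as $n\to\infty$. This proves the claim about interiority.

The method of conditional expectations finds, in polynomial time, one world with $H\le h_0+o(1)$ and one with $H\ge h_1-o(1)$. Walk from the first to the second by flipping one atom at a time. Each flip changes $H$ by $O(1/N)$, so some world on the way has its value in $I$.

Next we show that, under $p_H$,
\begin{equation}\label{eq:conc}
\Pr\big[\,|H-h_i|>0.01\,\big]\le e^{-N\kappa/4}.
\end{equation}
Let $\mathcal G$ be the set of colourings in Proposition~\ref{prop:hard}(2). They differ from the constant colouring $o_i$ on an $o(1)$ fraction of the pairs. So for $G\in\mathcal G$ we have $f(G)=o(1)$, and $N^{-1}\log P_G(\omega)$ has mean $h_i+o(1)$ under $P_G$. By \eqref{eq:density}, $p_H(\omega)\le2e^{-E(\omega)}\nu_f(\hG)P_{\hG}(\omega)$, and $E\ge-1$ by Lemma~\ref{lem:loss}. This bounds the probabilities of three events:
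\begin{itemize}
\item $\hG\notin\mathcal G$ has probability at most $2e^{1-N\kappa/3}$;
\item $E>0.004N$ has probability at most $2e^{-0.004N}$;
\item $\hG\in\mathcal G$ together with $|N^{-1}\log P_{\hG}(\omega)-h_i|>0.004$ has probability $e^{-\Omega(N)}$, by Hoeffding's inequality.
\end{itemize}
Outside these events, \eqref{eq:loss} gives $|H-h_i|\le0.01$. This proves \eqref{eq:conc}.

Let $\theta=H(\widehat\omega)\in I$, let $L(\lambda)=\lambda N\theta-\log Z(\lambda H)$, and let $B\ge1$ bound $|H|$. For every real $x$,
\[
L(1+x/N)-L(1)=-\log\E_{p_H}e^{x(H-\theta)} .
\]
Suppose that $i=0$, and take $x=N\kappa/(16B)$. By \eqref{eq:conc}, the expectation is at most $e^{-0.02x}+e^{2Bx-N\kappa/4}$. So $L(1+x/N)-L(1)=\Omega(N\kappa)$, which exceeds $n^{2-\gamma}$. By concavity, $L(\lambda)\le L(1)$ for all $\lambda\le1$. Every acceptable answer therefore has $\lambda>1$. If $i=1$, the same argument with $-x$ shows that every acceptable answer has $\lambda<1$. One call to the learner thus decides whether $m\in\Til$.
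\end{proof}

\section{PROOF OF THEOREM \ref{thm:limits}}\label{sec:limits}

Use Example~\ref{ex:ternary} with two colours and the levels $1/9$ and $2/9$, so that $G$ is a graph. Let $P$ be a polynomial in subgraph densities. Put $f=\widetilde P$ and $H=H_f$. By Lemma~\ref{lem:poly}, $f(G)=P(G)+o(1)$ uniformly in $G$. Every graphon is a limit of $n$-vertex graphs, and the space of graphons is compact. So $\max_Gf(G)$ tends to the maximum $P^*$ of $P$ over graphons. There are only $e^{o(N)}$ graphs. Hence $N^{-1}\log Z_f\to P^*$, and $P(G)\to P^*$ in $\nu_f$-probability. Theorem~\ref{thm:elim} transfers both statements to $Z(H)$ and $\hG(\omega)$.

For (a), let $F_1,\dots,F_j$ force $W$, and take $P=-\sum_u\big(t(F_u,\cdot)-t(F_u,W)\big)^2$. The densities of the $F_u$ in $\hG(\omega)$ converge in probability to their values in $W$. By compactness and forcing, so do all other densities.

For (b), let $h=\sum_jc_jt(F_j,\cdot)$ be an instance of the undecidable problem in Section~\ref{sec:known}. Take $P=-\varrho(1-\varrho)h$, where $\varrho$ is the edge density. Graphons with $0<\varrho<1$ are dense. So $P^*=0$ if $h\ge0$ everywhere, and $P^*>0$ otherwise. All constants in Section~\ref{sec:elim} are effective, so $H$ can be computed from $h$.

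It remains to show that $\max_p(\E_pH+\Ent(p))=0$. The expectation $\E_pH$ is a polynomial in $p$ that does not depend on $n$. Under independent atoms of probability $p$, with high probability all $d_S$ equal $p/3+o(1)$. If $p\ne1/2$, the colouring $\hG$ is then constant, with atom probability $\pi\in\{1/3,2/3\}$ and $f(\hG)=o(1)$. By \eqref{eq:loss} and Lemma~\ref{lem:loss},
\[
\E_pH+\Ent(p)\le p\log\pi+(1-p)\log(1-\pi)+\Ent(p)\le0 ,
\]
with equality throughout when $p=\pi$. Continuity covers $p=1/2$. So $H$ is replica symmetric exactly when $h\ge0$ everywhere. \qed

\section{CONCLUSIONS}\label{sec:conclusions}

The bound on optimal weights in \cite{KK} makes a network learned from a single symmetric relation soft whenever the data have constant interiority. We have shown that softness limits the forces on visible atoms, but not the forces on relations that emerge from them. Over one ternary predicate, such a relation can be rigid enough to carry a nondeterministic computation. Unless $\mathrm{EXP}=\mathrm{NEXP}$, bounded weights therefore cannot replace restrictions on the formulas, in lifted inference or in lifted learning.

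Theorem~\ref{thm:elim} may also have positive uses, since it turns decodable latent-variable models into members of one exponential family without latent variables. Two questions remain open. The first is how few logical variables suffice for the lower bounds. The second is whether hardness survives a generic perturbation of all the weights.

\begin{thebibliography}{99}

\bibitem{ARW} J.~Alvarado, J.~Ramon, and Y.~Wang. Constrained multi-relational graphons with maximum entropy. arXiv:2607.22383, 2026.

\bibitem{Beame} P.~Beame, G.~Van den Broeck, E.~Gribkoff, and D.~Suciu. Symmetric weighted first-order model counting. In \emph{PODS}, 2015.

\bibitem{BGS} G.~Bresler, D.~Gamarnik, and D.~Shah. Hardness of parameter estimation in graphical models. In \emph{NIPS}, 2014.

\bibitem{BNN} G.~Bresler, D.~Nagaraj, and E.~Nichani. Metastable mixing of Markov chains: Efficiently sampling low temperature exponential random graphs. arXiv:2208.13153, 2022.

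\bibitem{CD} S.~Chatterjee and P.~Diaconis. Estimating and understanding exponential random graph models. \emph{Annals of Statistics}, 41, 2013.

\bibitem{CKM} J.~W. Cooper, D.~Kr\'al', and T.~L. Martins. Finitely forcible graph limits are universal. \emph{Advances in Mathematics}, 340, 2018.

\bibitem{EG} R.~Eldan and R.~Gross. Exponential random graphs behave like mixtures of stochastic block models. \emph{Annals of Applied Probability}, 28, 2018.

\bibitem{GI} D.~Gottesman and S.~Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. In \emph{FOCS}, 2009. Full version: arXiv:0905.2419.

\bibitem{HN} H.~Hatami and S.~Norine. Undecidability of linear inequalities in graph homomorphism densities. \emph{Journal of the American Mathematical Society}, 24, 2011.

\bibitem{Jaeger} M.~Jaeger. Lower complexity bounds for lifted inference. \emph{Theory and Practice of Logic Programming}, 15, 2015.

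\bibitem{KRRS} R.~Kenyon, C.~Radin, K.~Ren, and L.~Sadun. Multipodal structure and phase transitions in large constrained graphs. \emph{Journal of Statistical Physics}, 168, 2017.

\bibitem{KK} O.~Ku\v{z}elka and V.~Kungurtsev. Lifted weight learning of Markov logic networks revisited. In \emph{AISTATS}, pages 1753--1761, 2019.

\bibitem{KKW} O.~Ku\v{z}elka, V.~Kungurtsev, and Y.~Wang. Lifted weight learning of Markov logic networks (revisited one more time). In \emph{PGM}, pages 269--280, 2020.

\bibitem{KW} O.~Ku\v{z}elka and Y.~Wang. Domain-liftability of relational marginal polytopes. In \emph{AISTATS}, 2020.

\bibitem{LS} L.~Lov\'asz and V.~T. S\'os. Generalized quasirandom graphs. \emph{Journal of Combinatorial Theory, Series B}, 98, 2008.

\bibitem{LSz} L.~Lov\'asz and B.~Szegedy. Finitely forcible graphons. \emph{Journal of Combinatorial Theory, Series B}, 101, 2011.

\bibitem{Mittal} H.~Mittal, A.~Bhardwaj, V.~Gogate, and P.~Singla. Domain-size aware Markov logic networks. In \emph{AISTATS}, 2019.

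\bibitem{Montanari} A.~Montanari. Computational implications of reducing data to sufficient statistics. \emph{Electronic Journal of Statistics}, 9, 2015.

\bibitem{RD} M.~Richardson and P.~Domingos. Markov logic networks. \emph{Machine Learning}, 62:107--136, 2006.

\end{thebibliography}

\end{document}
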